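# Testing Monotonicity under Repulsive and Weakly Attractive Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldreich, Goldwasser, Lehman and Ron showed that monotonicity of $f:\{0,1\}^n\to\{0,1\}$ can be tested, with respect to the uniform distribution, by examining random edges of the cube. Their theorem has since been sharpened and extended to product distributions. We extend it to distributions whose coordinates may be strongly dependent.

Given samples from an unknown *log-submodular* distribution, the edge test works with $O(n/\epsilon)$ queries. No mixing assumption is needed. For $2^{-n/10}\le\epsilon\le1/4$, every tester for this class needs $\Omega(n/\epsilon)$ samples and queries in total. The test also withstands an added positive semidefinite quadratic interaction of norm $\kappa<1$, at the price of a factor $1/(1-\kappa)$. For every $\kappa>1$ it may need exponentially many queries.

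If such a distribution (with $\kappa<1$ fixed) is known to the tester, and is either an Ising model of bounded spectral width or a Gibbs distribution of bounded degree, then $\widetilde O(\sqrt n/\epsilon^2)$ queries suffice.

## 1 Introduction

This paper is concerned with *testing monotonicity when the input bits are dependent*. Write $x\preceq x'$ if $x_i\le x'_i$ for all $i$. A function $f$ on $\{0,1\}^n$ is *monotone* if $x\preceq x'$ implies $f(x)\le f(x')$. For a distribution $\mu$ on $\{0,1\}^n$ and a Boolean function $f$, let
$$\epsilon_\mu(f)=\min_{g\text{ monotone}}\ \Pr_{x\sim\mu}[f(x)\ne g(x)].$$
A *tester* receives $\epsilon>0$, independent samples from $\mu$, and query access to $f$. With probability at least $2/3$, it must accept if $f$ is monotone and reject if $\epsilon_\mu(f)>\epsilon$.

For uniform $\mu$, the main theorem of [GGLR98] says that it suffices to check $n^3/\epsilon$ random edges. We show that $O(n/\epsilon)$ edges suffice for a wide class of dependent distributions, even when the tester does not know the distribution.

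### 1.1 Perspective

The uniform case is by now well understood. The bound for the edge test was lowered to $O(n/\epsilon)$ in [DGLRRS99, GGLRS00], and this bound holds for arbitrary ranges [CS13]. A different test uses $\widetilde O(\sqrt n/\epsilon^2)$ queries [KMS18]. The exponent $1/2$ is optimal, even for adaptive testers [CCCPS25].

For arbitrary unknown distributions, exponentially many queries are required [HK07]. Positive results between these extremes have centered on product distributions [AC06, CDJS17, HY22, BCS23]. For these the edge test works with $O(n/\epsilon)$ queries, by the dimension reduction of [CDJS17], and there is a tester with $n^{1/2+o(1)}/\epsilon^2$ queries [BCS23].

The bound for the edge test passes easily to distributions within a constant factor of a product distribution. It also passes to product distributions conditioned on an order-convex set. We know of no earlier result covering, for instance, determinantal distributions or Ising models with constant interaction strength.

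Our improvement lies in the class of distributions. We do not lower the query complexity of the uniform case.

### 1.2 Repulsion and attraction

A *weight function* is a map $\nu:\{0,1\}^n\to[0,\infty)$. We call it *repulsive* if it is log-submodular, that is,
$$\nu(x\wedge x')\,\nu(x\vee x')\le\nu(x)\,\nu(x')\qquad\text{for all }x,x'. \tag{1}$$
This is also known as the negative lattice condition [Pem00]. Informally, it says that when all other bits are fixed, turning one bit on never makes another more likely to be on.

We say that $\mu$ has *attraction at most $\kappa$* if
$$\mu(x)=\nu(x)\exp(2x^{\mathsf T}Kx) \tag{2}$$
for a repulsive $\nu$ and a positive semidefinite matrix $K$ with operator norm $\|K\|\le\kappa$.

The following distributions are repulsive, and so have attraction $0$:

- product distributions;
- determinantal distributions and, more generally, strongly Rayleigh distributions [BBL09];
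- the hard-core model, on any graph and at any fugacity;
- the random-cluster model with $0<q\le1$.

An *Ising model* is a distribution proportional to $\exp(\frac12\sigma^{\mathsf T}J\sigma+h^{\mathsf T}\sigma)$, where $\sigma_i=2x_i-1$ and $J$ is symmetric. Its *width* is $\lambda_{\max}(J)-\lambda_{\min}(J)$. It has the form (2) with $K=J-\lambda_{\min}(J)I$ and a product weight function $\nu$. Hence its attraction is at most its width. If $J_{ij}\le0$ for all $i\neq j$ (the antiferromagnetic case), it is repulsive whatever its width.

### 1.3 The edge test

The only change to the test of [GGLR98] is the source of the random point.

**ALGORITHM 1.** Given $n$, $\epsilon$ and $\kappa<1$, perform $\lceil n/((1-\kappa)\epsilon)\rceil$ independent rounds:

1. Take a sample $x\sim\mu$ and a uniform index $i\in\{1,\dots,n\}$.
2. Query $f$ at $x$ and at the neighbor of $x$ in direction $i$.
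3. Reject if the lower of the two points has the larger value.

Accept if no round rejects.

**Theorem 1 (main result).** *Let $0\le\kappa<1$. Algorithm 1 is a monotonicity tester with respect to every distribution of attraction at most $\kappa$. It makes $O(n/((1-\kappa)\epsilon))$ queries and never rejects a monotone function.*

Let $\delta_\mu(f)$ be the probability that one round rejects. This is zero for monotone $f$. If $\epsilon_\mu(f)>\epsilon$, the next theorem shows that Algorithm 1 accepts with probability at most $e^{-2}$, which proves Theorem 1.

**Theorem 2.** *If $\mu$ has attraction at most $\kappa<1$, then every $f:\{0,1\}^n\to\{0,1\}$ satisfies*
$$\delta_\mu(f)\ \ge\ \frac{2(1-\kappa)}{n}\,\epsilon_\mu(f).$$

Equality holds for $\kappa=0$, uniform $\mu$ and $f(x)=1-x_1$. Thus no repulsive distribution is worse for the edge test than the uniform one.

Under the uniform distribution other testers outperform the edge test. Over the whole repulsive class, none does so by more than a constant factor.

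**Proposition 3.** *Let $n$ be sufficiently large and $2^{-n/10}\le\epsilon\le1/4$. A tester that works for every unknown repulsive distribution needs more than $n/(32\epsilon)$ samples and queries in total, even if it is adaptive and has two-sided error.*

The threshold $\kappa=1$ cannot be raised for the edge test.

**Proposition 4.** *For every $\kappa>1$ there is $c>0$ with the following property. For all sufficiently large odd $n$, there are a distribution $\mu$ of attraction at most $\kappa$ and a Boolean $f$ with $\epsilon_\mu(f)=1/2$ and $\delta_\mu(f)\le e^{-cn}$.*

PERSPECTIVE. Results like Theorem 2 are usually viewed as directed versions of classical isoperimetric inequalities. Here the undirected inequality is false. Already for $n=2$, a repulsive distribution can put almost half of its mass on each of $01$ and $10$, which creates an arbitrarily narrow bottleneck. Theorem 2 shows that the bottlenecks created by repulsion never hide a failure of monotonicity.

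### 1.4 Testing with fewer than $n$ queries

With knowledge of $\mu$ and a bound on its interactions, we recover the query complexity of [KMS18]. A *Gibbs distribution of degree $\Delta$* is a normalized product of nonnegative factors, each depending on a clique of a graph on $\{1,\dots,n\}$ with maximum degree at most $\Delta$.

**Theorem 5.** *Let $\mu$ have attraction at most $\kappa<1$. Suppose that either*

1. *$\mu$ is an Ising model of width at most $W$, and $\theta=(e^{4W}-1)/4$; or*
2. *$\mu$ is a Gibbs distribution of degree $\Delta$, and $\theta=3(\Delta+1)^3$.*

*Put $\gamma=(1-\kappa)/(4(1+\theta))$. There is a non-adaptive tester, depending on $\mu$, that makes $\widetilde O(\sqrt n/(\gamma\epsilon)^2)$ queries and never rejects a monotone function.*

In particular, $\widetilde O(\sqrt n/\epsilon^2)$ queries suffice for a known hard-core or antiferromagnetic Ising model on a bounded-degree graph, at every fugacity or temperature. Theorem 5 rests on a reduction to the uniform case. Let $U_Q$ denote the uniform distribution on a subcube $Q$.

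**Theorem 6.** *Under the hypotheses of Theorem 5, there is a random subcube $Q$ with $\mathbb E[U_Q]=\mu$ such that every Boolean $f$ satisfies*
$$\gamma\,\epsilon_\mu(f)\ \le\ \mathbb E\,[\epsilon_{U_Q}(f)]\ \le\ \epsilon_\mu(f).$$

### 1.5 Extensions and Open Problems

OTHER RANGES. Theorem 2 holds for functions into any totally ordered set, with the loss of a factor $2$.

SPARSE DISTRIBUTIONS. If, in Theorem 1, every point of the support has at most $k$ ones, then a variant of the test uses $O(k/((1-\kappa)\epsilon))$ queries, regardless of $n$.

STRONGER ATTRACTION. Proposition 4 uses a model on the complete graph. We do not know whether the edge test works with $O(n/\epsilon)$ queries for ferromagnetic Ising models of bounded degree throughout the uniqueness regime.

### Related Work

We derive Theorem 2 from a directed $L^2$ Poincaré inequality. For the uniform distribution that inequality is due to Fei and Ferreira Pinto [FF25], following [Fer24]. The plan of bounding the gradient of the directed energy from below by the energy itself comes from those papers. Expanding such a gradient over two-dimensional faces is the discrete Bochner method of [BCDP06]. Our observation is that, in the directed setting, repulsion gives every correction term the favorable sign.

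The undirected Poincaré inequality for Ising models of width less than $1$ is due to Eldan, Koehler and Zeitouni [EKZ22], following Bauerschmidt and Bodineau [BB19]. Like them, we remove quadratic interactions by Gaussian noise. Our recursion for the constant is a directed counterpart of the trickle-down arguments in [Opp18, AKV24].

Proposition 3 combines the hidden pairs of [HK07] with the use of two adjacent layers, as in [CDH+25]. Section 6.1 gives a weighted form of the Boolean decomposition of [BKR24]. Monotonicity testing in a different, distribution-robust model is studied in [CFHS26].

### Organization

Section 2 sets up notation, and Section 3 establishes Theorem 2. Section 4 contains the two negative results. Theorems 5 and 6 are the subject of Section 5, and Section 6 gives the extensions.

## 2 Preliminaries

An *edge* is a pair $e=(x,x')$ with $x\preceq x'$ that differ in exactly one bit. For a real function $F$, put $d_F(e)=F(x)-F(x')$. The edge is *violated* if $d_F(e)>0$. We write $a^+=\max(a,0)$.

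Let $\mu$ be a weight function with support $S$. An edge is *live* if both endpoints are in $S$. Its *conductance* is
$$c_\mu(e)=\min_{s\in\mathbb R}\big(\mu(x)s^2+\mu(x')(1-s)^2\big).$$
This is $0$ if $e$ is not live. For a live edge,
$$\frac1{c_\mu(e)}=\frac1{\mu(x)}+\frac1{\mu(x')}\qquad\text{and}\qquad c_\mu(e)\le\frac{\mu(x)+\mu(x')}4. \tag{3}$$

**Definition 1 (distance and energy).** For $F:\{0,1\}^n\to\mathbb R$, let
$$D_\mu(F)=\min_{G}\sum_x\mu(x)(F(x)-G(x))^2,\qquad \mathcal E_\mu(F)=\sum_e c_\mu(e)\,(d_F(e)^+)^2,$$
where $G$ ranges over monotone real functions. We say that $\mu$ *satisfies* $\mathrm P(\lambda)$ if $\lambda D_\mu(F)\le\mathcal E_\mu(F)$ for all $F$.

A monotone function on $S$ extends to the cube: give $x$ the largest value taken at a point of $S$ below or equal to $x$, or the least value on $S$ if there is no such point. So $D_\mu(F)$ is the squared distance in $L^2(\mu)$ from $F$ to the closed convex cone of monotone functions on $S$.

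For a distribution $\mu$ and a Boolean $f$,
$$\tfrac12\,\epsilon_\mu(f)\le D_\mu(f)\le\epsilon_\mu(f). \tag{4}$$
The upper bound is immediate. For the lower bound, take an optimal $G$, clipped to $[0,1]$. Round it at a random threshold whose distribution function is $\Psi(s)=2s^2$ on $[0,\frac12]$ and $\Psi(s)=1-2(1-s)^2$ on $[\frac12,1]$. The result is a monotone Boolean function. It differs from $f$ at $x$ with probability $\Psi(|f(x)-G(x)|)\le2(f(x)-G(x))^2$.

A *flow* is a nonnegative function $v$ on edges that vanishes on the edges that are not live. Let $\partial v(x)$ be the flow on edges going up from $x$ minus the flow on edges arriving at $x$ from below. Then for every $H$,
$$\sum_x\partial v(x)H(x)=\sum_e v(e)\,d_H(e). \tag{5}$$

We shall simplify $\mu$ by conditioning on a noisy observation $y$ of a sample. In order to follow flows through this conditioning, we let edges generate observations too.

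**Definition 2 (observations).** An *observation* for $\mu$ consists of probability densities $p_x$ for $x\in S$ and $p_e$ for live $e$, with respect to a common measure $dy$. We require that $p_e(y)>0$ implies $p_x(y)>0$ for both endpoints $x$ of $e$. The observation has *cost* $\theta$ if there are numbers $t(x,e)\ge0$ such that:

**(a)** for every $x\in S$ and all reals $b_e$ indexed by the live edges at $x$,
$$\operatorname{Var}_{y\sim p_x}\Big[\sum_{e\ni x}b_e\frac{p_e(y)}{p_x(y)}\Big]\le\sum_{e\ni x}t(x,e)\,b_e^2;$$

**(b)** for every live edge $e=(x,x')$,
$$\frac{t(x,e)}{\mu(x)}+\frac{t(x',e)}{\mu(x')}\le\frac\theta{c_\mu(e)}.$$

The *posteriors* are the unnormalized weight functions $\mu_y(x)=\mu(x)p_x(y)$.

We have $\int\mu_y\,dy=\mu$. Since conductance is a minimum of linear functions of the weights, it follows that
$$\int\mathcal E_{\mu_y}(F)\,dy\le\mathcal E_\mu(F). \tag{6}$$

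## 3 Proof of the Main Technical Result

Three lemmas go into Theorem 2. The first treats pure repulsion. The second says that a cheap observation preserves most of the distance to monotonicity. The third supplies an observation that removes attraction.

**Lemma 7 (repulsive weights).** *Every repulsive weight function satisfies $\mathrm P(1)$.*

**Lemma 8 (preservation of distance).** *Suppose that $\mu$ satisfies $\mathrm P(\lambda)$ with $\lambda>0$. For every observation of cost $\theta$ and every $F$,*
$$\int D_{\mu_y}(F)\,dy\ \ge\ \frac{\lambda}{\lambda+\theta}\,D_\mu(F).$$

**Lemma 9 (Gaussian observations).** *Let $K$ be positive semidefinite. Every weight function $\mu$ has an observation of cost $(e^{4\|K\|}-1)/4$ with posteriors*
$$\mu_y(x)=\mu(x)\exp\big(-2x^{\mathsf T}Kx+\ell_y(x)\big),$$
*where each $\ell_y$ is affine.*

We deduce the theorem now and prove the lemmas afterwards.

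**Proof of Theorem 2.** We first show that every weight function of the form (2) satisfies $\mathrm P(1-\kappa)$. Fix $K$. For an integer $m$, put $\theta=(e^{4\kappa/m}-1)/4$. Since $m\theta\to\kappa$, we may take $m$ so large that $m\theta<1$.

Let $\mathcal C_j$ be the class of weight functions $\nu(x)\exp(2(j/m)x^{\mathsf T}Kx)$ with $\nu$ repulsive. We prove by induction on $j\le m$ that its members satisfy $\mathrm P(1-j\theta)$. The case $j=0$ is Lemma 7.

Let $\mu\in\mathcal C_j$ with $j\geq1$. If $D_\mu$ vanishes identically there is nothing to prove. Otherwise let $\lambda$ be the largest constant for which $\mu$ satisfies $\mathrm P(\lambda)$. This constant is positive. Indeed, $a\nu\le\mu\le b\nu$ for some $a,b>0$, so Lemma 7 gives
$$D_\mu\le bD_\nu\le b\,\mathcal E_\nu\le(b/a)\,\mathcal E_\mu.$$

Apply Lemma 9 with the matrix $K/m$. Multiplication by the exponential of an affine function preserves (1), so every posterior lies in $\mathcal C_{j-1}$. Put $\lambda'=1-(j-1)\theta$. By (6), the induction hypothesis and Lemma 8,
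$$\mathcal E_\mu(F)\ \ge\ \lambda'\int D_{\mu_y}(F)\,dy\ \ge\ \frac{\lambda'\lambda}{\lambda+\theta}\,D_\mu(F)$$
for every $F$. The maximality of $\lambda$ gives $\lambda\ge\lambda'\lambda/(\lambda+\theta)$. As $\lambda>0$, this means $\lambda\ge\lambda'-\theta$, completing the induction. Taking $j=m$ and letting $m\to\infty$ yields $\mathrm P(1-\kappa)$.

For Boolean $f$, the energy is the total conductance of the violated edges. Hence, by (4),
$$\sum_{e\text{ violated}}c_\mu(e)\ \ge\ \frac{1-\kappa}2\,\epsilon_\mu(f). \tag{7}$$
One round of Algorithm 1 selects $e=(x,x')$ with probability $(\mu(x)+\mu(x'))/n$. By (3) this is at least $4c_\mu(e)/n$. Summing over the violated edges proves the theorem. ∎

### 3.1 Repulsive weights

**Proof of Lemma 7.** Let $\mu$ be repulsive with support $S$, and write $c=c_\mu$.

The set $S$ is order-convex. To see this, let $x\preceq z\preceq x'$ with $x,x'\in S$. Choose $z'$ with $z\wedge z'=x$ and $z\vee z'=x'$. Then (1) gives $\mu(z)\mu(z')>0$. Consequently, a function of zero energy is monotone on $S$.

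**Claim 7.1.** *For any $G$, the flow $v(e)=c(e)\,d_G(e)^+$ satisfies*
$$\sum_{x\in S}\frac{\partial v(x)^2}{\mu(x)}\ \ge\ \mathcal E_\mu(G).$$

**Proof.** Expand the squares. By (3), the diagonal terms sum to $\sum_{e\text{ live}}v(e)^2/c(e)=\mathcal E_\mu(G)$. Every other term involves two edges with a common endpoint, and such a pair lies in a unique two-dimensional face. It suffices to show that each face contributes a nonnegative amount.

Consider a face with bottom $o$, top $t$ and middle vertices $a,b$. Put
$$p=d_G(o,a)^+,\qquad p'=d_G(b,t)^+,\qquad q=d_G(o,b)^+,\qquad q'=d_G(a,t)^+.$$
For a corner $z$, let $A_z$ be the product of the conductances of the two edges of the face at $z$, divided by $\mu(z)$. Set $A_z=0$ if $z\notin S$. The face contributes $2T$, where
$$T=A_o\,pq+A_t\,p'q'-A_a\,pq'-A_b\,p'q.$$

If $o\notin S$ or $t\notin S$, then $A_a=A_b=0$, so $T\ge0$. Otherwise all four corners lie in $S$, and
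$$\frac{A_o}{A_a}=\frac{\mu(b)\,(\mu(a)+\mu(t))}{\mu(t)\,(\mu(o)+\mu(b))},\qquad 
\frac{A_t}{A_a}=\frac{\mu(b)\,(\mu(o)+\mu(a))}{\mu(o)\,(\mu(b)+\mu(t))}.$$
Both ratios are at least $1$, because $\mu(a)\mu(b)\ge\mu(o)\mu(t)$. The same holds with $a$ and $b$ exchanged. Hence $A_o$ and $A_t$ are both at least $A=\max(A_a,A_b)$. Since $p,p',q,q'$ are nonnegative,
$$T\ \ge\ A\,(pq+p'q'-pq'-p'q)=A\,(p-p')(q-q').$$

Finally,
$$d_G(o,a)-d_G(b,t)=G(o)-G(a)-G(b)+G(t)=d_G(o,b)-d_G(a,t).$$
The map $s\mapsto s^+$ is nondecreasing, so $p-p'$ and $q-q'$ cannot have opposite signs. Thus $T\ge0$. □

Fix $F$ and $0<\beta<1$. Let $G\in L^2(\mu)$ minimize
$$\sqrt{\mathcal E_\mu(G)}+\beta\,\|G-F\|_{L^2(\mu)}.$$
A minimizer exists because this function is continuous and tends to infinity with $\|G\|$.

Suppose that $\mathcal E_\mu(G)>0$. Then the first term is differentiable at $G$. By (5), its gradient in $L^2(\mu)$ is $(\partial v/\mu)/\sqrt{\mathcal E_\mu(G)}$, with $v$ as in Claim 7.1. By the claim, this gradient has norm at least $1$. The second term is $\beta$-Lipschitz, so a small step against the gradient decreases the sum. This is a contradiction.

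Therefore $G$ has zero energy and is monotone on $S$. Comparing it with the candidate $F$ gives $\beta\|G-F\|_{L^2(\mu)}\le\sqrt{\mathcal E_\mu(F)}$. Hence $\beta^2D_\mu(F)\le\mathcal E_\mu(F)$, and we let $\beta\to1$. ∎

### 3.2 Preserving the distance under an observation

We certify the distance by a flow, and then divide that flow among the posteriors.

**Proof of Lemma 8.** Write $D=D_\mu(F)$.

**Claim 8.1.** *There is a flow $v$ with*
$$\sum_x\partial v(x)F(x)=\sum_{x\in S}\frac{\partial v(x)^2}{\mu(x)}=D\qquad\text{and}\qquad\sum_{e\text{ live}}\frac{v(e)^2}{c_\mu(e)}\le\frac D\lambda.$$

**Proof.** Let $G$ attain $D_\mu(F)$ and put $u=F-G$. Inner products are in $L^2(\mu)$. Since $G$ is a projection onto a convex cone, $\langle u,G\rangle=0$ and $\langle u,G'\rangle\le0$ for every monotone $G'$. In particular $\langle u,F\rangle=\langle u,u\rangle=D$.

Let $H$ be arbitrary and let $G'$ be a closest monotone function to it. By Cauchy–Schwarz and $\mathrm P(\lambda)$,
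$$\langle u,H\rangle\le\langle u,H-G'\rangle\le\sqrt{D\cdot D_\mu(H)}\le\sqrt{(D/\lambda)\,\mathcal E_\mu(H)}. \tag{8}$$

Let $\mathcal B$ be the set of functions $\partial v$, where $v$ is a flow with $\sum_{e\text{ live}} v(e)^2/c_\mu(e)\le D/\lambda$. This set is compact and convex. By (5), the maximum of $\sum_x\partial v(x)H(x)$ over $\mathcal B$ is the right side of (8). It is attained by a multiple of the flow $c_\mu(e)d_H(e)^+$.

Thus no linear functional separates the function $\mu u$ from $\mathcal B$. Hence $\mu u=\partial v$ for some such flow $v$, and this flow has the stated properties. □

**Claim 8.2.** *For every weight function $\pi$ and every flow $w$ for $\pi$,*
$$D_\pi(F)\ \ge\ 2\sum_x\partial w(x)F(x)-\sum_{x:\,\pi(x)>0}\frac{\partial w(x)^2}{\pi(x)}.$$

**Proof.** On the support of $\pi$ we have $\pi(F-G)^2\ge2\,\partial w\,(F-G)-(\partial w)^2/\pi$. Off the support, $\partial w=0$. Sum over $x$, and note that $\sum_x\partial w(x)G(x)\le0$ for monotone $G$, by (5). □

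Take $v$ from Claim 8.1 and $\alpha>0$, and define $v_y(e)=\alpha\,v(e)\,p_e(y)$. By the support requirement in Definition 2, $v_y$ is a flow for $\mu_y$. Each $p_e$ integrates to $1$, so
$$\int\sum_x\partial v_y(x)F(x)\,dy=\alpha D.$$

Fix $x\in S$. For a live edge $e$ at $x$, let $b_e=v(e)$ if $x$ is its lower endpoint and $b_e=-v(e)$ otherwise. Each ratio $p_e/p_x$ has mean $1$ under $p_x$. By (a),
$$\int_{p_x(y)>0}\frac{\partial v_y(x)^2}{\mu_y(x)}\,dy
=\frac{\alpha^2}{\mu(x)}\,\mathbb E_{y\sim p_x}\Big[\Big(\sum_{e\ni x}b_e\frac{p_e(y)}{p_x(y)}\Big)^2\Big]
\le\frac{\alpha^2}{\mu(x)}\Big(\partial v(x)^2+\sum_{e\ni x}t(x,e)v(e)^2\Big).$$
By (b) and Claim 8.1, the sum of these bounds over $x\in S$ is at most $\alpha^2(D+\theta D/\lambda)$. Claim 8.2 now gives
$$\int D_{\mu_y}(F)\,dy\ \ge\ 2\alpha D-\alpha^2(1+\theta/\lambda)D.$$
The choice $\alpha=\lambda/(\lambda+\theta)$ proves the lemma. ∎

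### 3.3 Gaussian observations

**Proof of Lemma 9.** Let $p_x$ be the Gaussian density on $\mathbb R^n$ with mean $2K^{1/2}x$ and identity covariance. Expanding its exponent shows that the posteriors have the stated form. For a live edge with endpoints $x,x'$, put
$$p_e=\frac{\mu(x')\,p_x+\mu(x)\,p_{x'}}{\mu(x)+\mu(x')}.$$

Fix $x\in S$. Let $x^i$ be its neighbor in direction $i$, let $s_i=1-2x_i$, and let $R_i=p_{x^i}/p_x$. Under $p_x$ we have
$$R_i=\exp\big(\langle g,a_i\rangle-|a_i|^2/2\big),$$
where $g$ is a standard Gaussian vector and $a_i$ is $2s_i$ times the $i$-th column of $K^{1/2}$. Hence
$$\operatorname{Cov}(R_i,R_j)=e^{\langle a_i,a_j\rangle}-1=\sum_{k\ge1}\frac{(4s_is_jK_{ij})^k}{k!}.$$
The matrix $(s_is_jK_{ij})$ has norm $\|K\|$. Its $k$-th entrywise power is a principal submatrix of its $k$-th tensor power, and so has norm at most $\|K\|^k$. The covariance matrix therefore has norm at most $B=e^{4\|K\|}-1$.

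If the live edge $e$ joins $x$ to $x^i$, then $p_e/p_x$ is a constant plus $R_i\,\mu(x)/(\mu(x)+\mu(x^i))$. So (a) holds with
$$t(x,e)=B\Big(\frac{\mu(x)}{\mu(x)+\mu(x^i)}\Big)^2.$$
The left side of (b) then equals $B/(\mu(x)+\mu(x'))$. By (3) this is at most $B/(4c_\mu(e))$. ∎

## 4 Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Suppose a tester uses at most $q\le n/(32\epsilon)$ samples and queries. Let $k=\lfloor n/2\rfloor$ and $N=\lceil2^{n/3}\rceil$. Choose $N$ independent uniform edges between the layers of Hamming weight $k$ and $k+1$. We *mark* their endpoints in one of two ways.

- In a *yes* instance, one uniformly chosen endpoint of each edge is marked.
- In a *no* instance, each edge is independently declared *double* with probability $4\epsilon$, and then both its endpoints are marked. The other edges are treated as in a yes instance.

A sample from $\mu$ is a uniformly chosen marked endpoint of a uniformly chosen one of the $N$ edges. The function $f$ is the indicator of weight greater than $k$, with its value flipped at the marked points.

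Every distribution on two adjacent layers is repulsive. For comparable points (1) is an equality, and for incomparable points its left side is zero.

With probability $1-N^2\,\mathrm{poly}(n)2^{-n}=1-o(1)$, endpoints of different chosen edges are at distance greater than $2$. In that event a yes instance is monotone, since a violation requires two adjacent marked points. In a no instance, the double edges are then disjoint violated edges whose endpoints each have mass $1/(2N)$. With probability $1-o(1)$ there are more than $2\epsilon N$ of them, and so $\epsilon_\mu(f)>\epsilon$.

We give the tester $q$ samples in advance and compare both cases with an *ideal* experiment. There, the samples are random endpoints of $q$ independent random edges between the two layers. Queries are answered by the threshold function flipped at the samples only.

Except with probability $q^2/N=o(1)$, the real samples use distinct indices among the $N$ edges, and we may couple them with the ideal samples. The real and ideal runs then agree unless the ideal run queries one of the following points.

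1. An endpoint of an unsampled edge. These edges are independent of the ideal run, so this has probability at most $qN\,\mathrm{poly}(n)2^{-n}=o(1)$.
2. The other endpoint of a sampled double edge. Given the ideal run, each sampled edge is double with probability $4\epsilon$. Independently, its other endpoint is uniform among at least $n/2$ neighbors of the sample. With probability $1-o(1)$ no point is adjacent to two samples. So this case has probability at most $8q\epsilon/n+o(1)\le1/4+o(1)$.

The second case arises only in no instances. The acceptance probabilities for yes and no instances thus differ by at most $1/4+o(1)$. Correctness requires a difference of at least $1/3-o(1)$, a contradiction. ∎

**Proof of Proposition 4.** Let $|x|$ denote Hamming weight. Take the Curie–Weiss distribution
$$\mu(x)=Z^{-1}\exp\big(\kappa(2|x|-n)^2/(2n)\big).$$
It has the form (2) with all entries of $K$ equal to $\kappa/n$, so $\|K\|=\kappa$. Let $f(x)=1$ exactly when $|x|<n/2$.

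For $j<n/2$, the comparability graph between layers $j$ and $n-j$ is regular, so it has a perfect matching. These matchings partition the cube into violating pairs whose two points have equal mass. Hence $\epsilon_\mu(f)=1/2$.

A round can reject only if its sample is in one of the two middle layers. Thus $\delta_\mu(f)\le2^ne^{\kappa/(2n)}/Z$. For small fixed $s>0$, Stirling's formula applied to the layer nearest $(1+s)n/2$ gives
$$Z\ \ge\ 2^n\exp\big(n\,((\kappa-1)s^2/2-O(s^4))-o(n)\big).$$
Since $\kappa>1$, the coefficient of $n$ is positive when $s$ is small enough. ∎

## 5 Testing with Fewer than $n$ Queries

### 5.1 Reduction to uniform subcubes

**Proof of Theorem 6.** We make two observations in succession.

**Step 1: $\mu$ has an observation of cost $\theta$ whose posteriors are product weight functions.** For an Ising model, apply Lemma 9 with $K=J-\lambda_{\min}(J)I$.

For a Gibbs distribution, select each coordinate independently with probability $1/(\Delta+1)$. Let $R$ be the set of selected coordinates that have no selected neighbor. Then
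$$r_i=\Pr[i\in R]\ge\frac1{3(\Delta+1)}.$$
The observation of $x$ consists of $R$ and the bits of $x$ outside $R$. Every factor of $\mu$ involves at most one coordinate of $R$, so the posteriors are product weight functions.

For a live edge $e$ in direction $i$, let $p_e$ be the law of the observation conditioned on $i\in R$. This law is the same from both endpoints, and $p_e/p_x=\mathbf 1[i\in R]/r_i$. Each such ratio has variance at most $3(\Delta+1)$. Two of them are independent when their coordinates are at graph distance greater than $2$.

The covariance matrix therefore has absolute row sums at most $3(\Delta+1)^3=\theta$. So (a) holds with $t(x,e)=\theta$, and (b) follows from (3).

**Step 2: every product weight function $\pi$ has an observation of cost $1$ whose nonzero posteriors are multiples of uniform distributions on subcubes.** Normalize $\pi$, let $\pi_i$ be its marginals, and put $m_i=\min(\pi_i(0),\pi_i(1))$. Independently for each $i$, hide $x_i$ with probability $m_i/\pi_i(x_i)$ and reveal it otherwise. Both values of a hidden bit receive weight $m_i$, so the posteriors are as claimed.

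For a live edge $e$ in direction $i$, let $p_e$ be the law of the observation conditioned on bit $i$ being hidden. The ratios $p_e/p_x$ in different directions are independent, so we may take $t(x,e)$ to be their variances. At the lighter endpoint of $e$ the bit is always hidden, and the variance is $0$. (Ties are broken arbitrarily.) At the heavier endpoint $x$, the variance is at most $1/m_i$, and $c_\pi(e)=m_i\pi(x)$. Thus (b) holds with cost $1$.

**Conclusion.** Draw $x\sim\mu$, make both observations, and let $Q$ be the support of the final posterior. Conditioned on the observations, $x$ is uniform on $Q$. Hence $\mathbb E[U_Q]=\mu$. The upper bound in the theorem follows by using, on every $Q$, a monotone function closest to $f$ under $\mu$.

For the lower bound, recall from Section 3 that $\mu$ satisfies $\mathrm P(1-\kappa)$ and that product weight functions satisfy $\mathrm P(1)$. Also, $D_\pi$ scales linearly with $\pi$. Applying Lemma 8 twice, together with (4), gives
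$$\mathbb E[\epsilon_{U_Q}(f)]\ \ge\ \mathbb E[D_{U_Q}(f)]\ \ge\ \frac12\cdot\frac{1-\kappa}{1-\kappa+\theta}\,D_\mu(f)\ \ge\ \gamma\,\epsilon_\mu(f).\qquad∎$$

### 5.2 The tester

We use the theorem of [KMS18]. For the uniform distribution on a cube of dimension at most $n$ and any distance parameter $\eta$, it gives a non-adaptive tester with $\sqrt n\,\eta^{-2}\,\mathrm{polylog}(n/\eta)$ queries that never rejects a monotone function.

**ALGORITHM 2.** Put $a=\gamma\epsilon$ and $\ell=\lceil\log_2(2/a)\rceil$. For $j=1,\dots,\ell$:

1. Draw $\lceil12\ell/(2^ja)\rceil$ independent subcubes as in Theorem 6.
2. Run the tester of [KMS18] with $\eta=2^{-j}$ on the restriction of $f$ to each of them.

Reject if any run rejects, and accept otherwise.

This schedule is Levin's standard way of dividing work among scales.

**Proof of Theorem 5.** Restrictions of a monotone function are monotone, so such a function is always accepted. The queries do not depend on $f$. Since $2^\ell\le4/a$, their number is
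$$\sum_{j\le\ell}\Big\lceil\frac{12\ell}{2^ja}\Big\rceil\cdot\widetilde O(4^j\sqrt n)=\widetilde O(\sqrt n/a^2).$$

Suppose $\epsilon_\mu(f)>\epsilon$, and let $X=\epsilon_{U_Q}(f)$. By Theorem 6,
$$a\ \le\ \mathbb E[X]\ \le\ \frac a2+\sum_{j=1}^{\ell}2^{1-j}\Pr[X>2^{-j}].$$
So $\Pr[X>2^{-j}]\ge2^ja/(4\ell)$ for some $j$. Each run at that scale rejects with probability at least $2^ja/(6\ell)$. All of them accept with probability at most $e^{-2}$. ∎

## 6 Extensions

### 6.1 Other ranges

The definitions of $\epsilon_\mu$ and $\delta_\mu$ make sense for any totally ordered range.

**Theorem 10.** *Let $\mu$ have attraction at most $\kappa<1$, and let $f$ map $\{0,1\}^n$ into a totally ordered set. Then*
$$\sum_{e\text{ violated}}c_\mu(e)\ge\frac{1-\kappa}4\,\epsilon_\mu(f),\qquad\text{and hence}\qquad\delta_\mu(f)\ge\frac{1-\kappa}n\,\epsilon_\mu(f).$$

**Proof.** The image of $f$ is finite, so we may assume that $f$ is real-valued. Let $g$ be a monotone real function minimizing $\sum_x\mu(x)|f(x)-g(x)|$. Composing $g$ with a nondecreasing map that rounds to the image of $f$ preserves all its agreements with $f$. Hence $\epsilon_\mu(f)\le\mu(f\ne g)$.

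For each value $t$ of $g$, let $B_t=\{g=t\}$. Define a Boolean function $h_t$ to be $1$ where $g>t$, to be $0$ where $g<t$, and to be $\mathbf 1[f>t]$ on $B_t$. Every edge violated by $h_t$ lies inside $B_t$ and is violated by $f$.

We claim that
$$\epsilon_\mu(h_t)\ge\mu(B_t\cap\{f>t\}).$$
Let $h$ be monotone and Boolean, and put $U=B_t\cap\{h=1\}$. For small $s>0$, the function $g+s\mathbf 1_U$ is monotone. The optimality of $g$ therefore gives $\mu(U\cap\{f\le t\})\ge\mu(U\cap\{f>t\})$. The disagreement between $h$ and $h_t$ on $B_t$ has mass
$$\mu(U\cap\{f\le t\})+\mu((B_t\setminus U)\cap\{f>t\})\ \ge\ \mu(B_t\cap\{f>t\}),$$
which proves the claim.

Apply (7) to each $h_t$ and sum over $t$. The sets $B_t$ are disjoint, so
$$\sum_{e\text{ violated by }f}c_\mu(e)\ \ge\ \frac{1-\kappa}2\,\mu(f>g).$$
The same bound holds with $\mu(f<g)$. To obtain it, use $\mathbf 1[f\ge t]$ on $B_t$ and lower $g$ on $B_t\cap\{h=0\}$. Averaging the two bounds gives the first assertion. The second follows from (3). ∎

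### 6.2 Sparse distributions

**Corollary 11.** *Suppose that $\mu$ has attraction at most $\kappa<1$ and is supported on points with at most $k$ ones, where $k\geq1$. Given $k$, $\kappa$ and samples from $\mu$, monotonicity of functions into any totally ordered set can be tested with $O(k/((1-\kappa)\epsilon))$ queries, without ever rejecting a monotone function.*

**Proof.** In each round, draw $x'\sim\mu$ and a uniform $j\in\{1,\dots,k\}$. If $x'$ has at least $j$ ones, clear the $j$-th of them to obtain $x$, and reject if $f(x)>f(x')$.

An edge $e=(x,x')$ is examined with probability $\mu(x')/k\ge c_\mu(e)/k$. By Theorem 10, a round rejects with probability at least $(1-\kappa)\epsilon_\mu(f)/(4k)$. So $\lceil8k/((1-\kappa)\epsilon)\rceil$ rounds suffice. ∎
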